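# One bit of feedback makes the entanglement-assisted capacity of compound quantum channels uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement-assisted capacity of a finite compound quantum channel has a single-letter formula without feedback and another with free feedback. We study the intermediate case, where the receiver returns one message with $K$ possible values at a time fixed in advance by the code. For every fixed $K\ge2$, we show that approximating the capacity to within any additive constant is $\Pi_2$-hard, when the channels and their dimensions are part of the input. The capacity is therefore uncomputable even with a halting oracle, and it has no regularized formula with computable terms. We also construct compounds for which one bit sent halfway through the block is as good as free feedback, while an early bit falls short by any prescribed amount. For finite compounds of classical channels and one feedback bit, we derive a single-letter formula.

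## I. Introduction

In communication over a compound channel, one code has to work for every member of a given set $\Pi=\{\mathcal N^i_{A\to B}\}_{i\in I}$. Berta, Gharibyan and Walter [1] showed that the entanglement-assisted quantum capacity is

$$Q_E(\Pi)=\frac12\sup_\rho\inf_{i\in I}I(A':B)_{\mathcal N^i(\rho)},\tag{1}$$

where $\rho_{A'A}$ ranges over pure states (see also [2]). They also showed that, for finite $I$, free feedback raises it to

$$Q_{E,F}(\Pi)=\min_{i\in I}Q_E(\mathcal N^i).\tag{2}$$

Both formulas mirror the classical theory [3], [4].

The protocol behind (2) uses very little feedback: the receiver identifies the channel and returns its index. This suggests a common generalization. If the receiver may return only one of $K$ values, the users can agree on $K$ input states and let him select the best. This is the usual strategy with limited feedback [5], and it achieves

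$$\frac12\max_{\rho^1,\dots,\rho^K}\ \min_{i\in I}\ \max_{m}\ I(A':B)_{\mathcal N^i(\rho^m)}.\tag{3}$$

Expression (3) equals (1) for $K=1$ and (2) for $K\ge|I|$.

We show that (3) is the capacity for classical channels and $K=2$, even with free entanglement. For quantum channels it fails for every $K\ge2$, and no computable formula, single-letter or regularized, can replace it. Thus the formulas of [1] admit no extension to even one bit of feedback.

*Prior work.* Feedback for unknown channels has been studied classically [4], [6] and with entanglement assistance [1], [7], without a fixed bound on the total feedback. Undecidability is known for channels with memory [8], for multiple access channels with entangled senders [9], and for one-shot zero-error communication [10], [11]. For infinite-dimensional entanglement, the last problem is $\Sigma_2$-complete [11].

The closest result for vanishing error is Xiao's theorem that the unassisted quantum capacity cannot be approximated to within one qubit [12]. That capacity has a regularized formula, so a halting oracle approximates it to any precision. The capacity studied here is strictly harder to approximate, although it lies between the computable quantities (1) and (2).

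*Techniques.* We reduce from the problem of deciding whether a synchronous nonlocal game has quantum value one. Mousavi, Nezhadi and Yuen [13] proved this $\Pi_2$-complete, building on $\mathrm{MIP}^*=\mathrm{RE}$ [14]. Our parity tests are a many-qubit version of the Mermin–Peres square [15], [16]. Letting Pauli measurements generate the questions is the introspection idea of Natarajan and Wright [17], which Natarajan and Zhang used to obtain hard games with constantly many questions [18]. The counting step in Lemma 10 is similar in spirit to the reductions from games to independent sets in [19].

Two further ideas are needed here. One bit selects between only two measurements, and we obtain a third from the channel uses that precede the feedback. A code can also time-share between answers, and we control this with an affine disperser.

## II. Overview of results

*Bounded feedback.* Let $\Pi$ be finite. An $n$-use code with $K$-valued feedback specifies a time $n_1\in\{0,\dots,n\}$ and proceeds as follows.

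1. The sender prepares the first $n_1$ inputs and keeps a quantum memory.
2. The receiver applies an instrument to the outputs and his share of the entanglement. He returns its outcome $m\in[K]=\{1,\dots,K\}$.
3. The sender prepares the remaining inputs, and the receiver decodes.

As in [1], maximally entangled states are free, and the entanglement fidelity must tend to one for every channel in $\Pi$. We write $Q_{E,K}(\Pi)$ for the capacity. One bit of feedback is $K=2$, and one qubit is equivalent to $K=4$.

By teleportation and superdense coding, the capacity for uniformly distributed classical messages is $2Q_{E,K}$. We work with classical messages in all proofs. Our converses also hold for arbitrary finite-dimensional shared states and for a receiver who knows the channel.

*Uncomputability.* Synchronous games $G$ and their quantum value $\omega^*(G)$ are recalled in Section III.

**Theorem 1.** *Fix $K\ge2$. There is an algorithm that takes a synchronous game $G$ and an integer $g\ge1$, and outputs a finite compound channel $\Pi$ together with the integer $Q_{E,F}(\Pi)$, such that*

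$$\begin{aligned}\omega^*(G)=1&\ \Longrightarrow\ Q_{E,K}(\Pi)=Q_{E,F}(\Pi),\\ \omega^*(G)<1&\ \Longrightarrow\ Q_{E,K}(\Pi)\le Q_{E,F}(\Pi)-g.\end{aligned}$$

*The channels are given by Kraus operators with entries in $\{0,1\}$. Their number and dimensions depend on the input.*

The gap $g$ does not depend on how close $\omega^*(G)$ is to one. This is why approximating the capacity is as hard as deciding the exact value of a game.

**Corollary 2.** *Fix $K\ge2$ and $c>0$, and consider finite compounds with rational Kraus operators. Approximating $Q_{E,K}$ to within additive error $c$ is $\Pi_2$-hard, and hence impossible even with a halting oracle. Moreover, no computable function $F$ satisfies $\lim_{n\to\infty}F(\Pi,n)=Q_{E,K}(\Pi)$ for all such $\Pi$.*

*Proof.* For the first claim, take $g>2c$ in Theorem 1 and use Proposition 5(a) below. For the second, take $g=1$. Comparing $F(\Pi,n)$ with $Q_{E,F}(\Pi)-\frac12$ gives a computable sequence of guesses that converges to the truth value of "$\omega^*(G)=1$". By Shoenfield's limit lemma [20], a $\Pi_2$-complete set has no such approximation. ∎

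*Timing.* The same construction shows that it can pay to withhold the feedback. This statement does not rely on [13] or [14].

**Theorem 3.** *For all $K\ge2$ and $g\ge1$ there is a finite compound channel $\Pi$, each of whose outputs reveals the channel index, with the following properties. One bit of feedback at time $\lfloor n/2\rfloor$ achieves $Q_{E,F}(\Pi)$. Codes with $K$-valued feedback at times $n_1\le n/5$ achieve at most $Q_{E,F}(\Pi)-g$.*

*Classical channels.* For one bit, both phenomena require quantum channels. Write $I(p,W)$ for the mutual information of a classical channel $W$ with input distribution $p$.

**Theorem 4.** *If $\Pi=\{W_i\}_{i\in I}$ is a finite compound of classical channels with finite alphabets, then*

$$Q_{E,2}(\Pi)=\frac12\max_{p_1,p_2}\ \min_{i\in I}\ \max_{m\in\{1,2\}}I(p_m,W_i).$$

*Idea of the proof.* Each input consists of a label and a payload, and the label determines how much of the payload gets through. To reach the full rate, the sender has to choose suitable labels. After the feedback she obtains them from one of two measurements. As the proof of Theorem 4 shows, two measurements alone are no better than a fixed pair of outcomes.

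Before the feedback, however, she can send a superposition of labels. The channel measures only one parity of the label, and the receiver can undo the encoding. This acts as a third measurement, of which only the part relevant to the actual channel is carried out. Three measurements suffice to enforce Pauli commutation relations, and these let us embed any synchronous game.

## III. Notation

Logarithms are to base two, and all Hilbert spaces are finite-dimensional. PVM stands for projective measurement. For a measure $\mu$ on a finite set we write $\mu(f)=\sum_t\mu(t)f(t)$.

### A. Games

A *synchronous game* $G$ consists of finite sets $\mathcal X$ of questions and $\mathcal A$ of answers, and a set of *losing* quadruples $(\xi,\xi',c,c')\in\mathcal X^2\times\mathcal A^2$. All $(\xi,\xi,c,c')$ with $c\ne c'$ are losing.

We have $\omega^*(G)=1$ if two separated players, measuring a shared finite-dimensional state, can make the probability of answers $(c,c')$ to questions $(\xi,\xi')$ arbitrarily small for all losing quadruples at once. We use two known results.

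**Proposition 5.**

(a) *Deciding whether a synchronous game has $\omega^*(G)=1$ is $\Pi_2$-complete* [13, Theorem 1.1; the games constructed there are synchronous, see Section 1.3].

(b) *If $\omega^*(G)=1$, then for every $\eta>0$ there are PVMs $\{M^\xi_c\}_c$ on some $\mathbb C^d$ with $\operatorname{tr}[M^\xi_cM^{\xi'}_{c'}]\le\eta d$ for all losing quadruples* [21, Theorem 3.6], [13, Section 1.3].

### B. Asymptotic identities

The converses concern sequences of operators indexed by the blocklength, on spaces of varying dimension. We suppress the index and write $X\approx Y$ if $\|X-Y\|_1\to0$. This relation is preserved by adjoints, by multiplication with sequences of bounded operator norm, and by sums with a fixed number of terms.

**Lemma 6.** *Let $\rho\ge0$ with $\operatorname{tr}\rho\le1$, and let $A,B$ be bounded sequences.*

(a) *$A\rho\approx0$ if and only if $\operatorname{tr}[A\rho A^\dagger]\to0$. In that case $A\rho'\approx0$ whenever $0\le\rho'\le\rho$.*

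(b) *If $A,B$ are Hermitian and $A\rho\approx\rho B$, then $A\rho\approx B\rho\approx\rho A\approx\rho B$.*

(c) *If $0\le A\le1$ and $A\rho\approx\rho A$, then $\sqrt\rho A\sqrt\rho\approx A\rho$.*

The proof is in the Appendix.

## IV. Quantum channels

### A. Construction

Let $V=\mathbb F_2^{2k}$ and $N=|V|$, with $k\ge1$ chosen below. For $a,b\in V$ put

$$\theta_a=(-1)^{a_1a_2+a_3a_4+\dots+a_{2k-1}a_{2k}},\qquad\chi_a(b)=\theta_a\theta_b\theta_{a+b}.$$

Then $\chi$ is the symmetric, nondegenerate bicharacter of the standard symplectic form, and $\chi_a(a)=1$. We write $U^\perp$ for the symplectic complement of a subspace $U$.

Choose $k$ and a map $D:V\to\mathcal X$ that is surjective on every affine subspace of dimension $k$. A random map fails with probability at most $2^{2k(k+1)}|\mathcal X|e^{-2^k/|\mathcal X|}$, so exhaustive search finds such a pair.

For a character $x$ of a subspace $U$, let

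$$V_x=\{v\in V:\chi_a(v)=x_a\text{ for all }a\in U\}.$$

This is a coset of $U^\perp$. Since $\dim(U+U^\perp)\ge k$, we have

$$D(V_x+U)=\mathcal X.\tag{4}$$

The set of *labels* is the disjoint union $L=S\sqcup T_1\sqcup\dots\sqcup T_K$. Here $S$ is a copy of $V$, the sets $T_1,T_2$ are copies of $V\times\mathcal A$, and the remaining $T_j$ are singletons. On $T_1$ and $T_2$ we put $\chi_a(v,c)=\chi_a(v)$. Set

$$w=60,\qquad\varepsilon=\frac1{100N|\mathcal A|},\qquad\ell=\frac4\varepsilon(2g+2|L|+1).$$

A *test* consists of a score $f:L\to\{-w,\dots,w\}$ and a partition of $L$ into cells on which $f$ is constant. Every label outside $S$ is a cell by itself. On $S$ the score is $\kappa\chi_a$ for some $\kappa\in\{0,\pm1\}$ and $a\in V$, and we call $a$ the *direction* of the test. There are three families.

- **Balance tests**, for $j\in[K]$ and $\kappa=\pm1$. The score is $\kappa$ on $S$, $-\kappa$ on $T_j$, and $-2$ elsewhere. The direction is $0$, and all cells are singletons.

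- **Parity tests**, for $j\in\{1,2\}$, $a\in V$ and $\kappa,\tau=\pm1$. The score is
$$f=\begin{cases}\kappa\chi_a&\text{on }S,\\-\kappa\tau\theta_a\chi_a&\text{on }T_j,\\1-w\,\mathbf 1[\chi_a=\tau]&\text{on }T_{3-j},\\-2&\text{elsewhere.}\end{cases}$$
The cells in $S$ are the level sets of $\chi_a$.

- **Game tests**, for $t_1=(v,c)\in T_1$ and $t_2=(v',c')\in T_2$ such that $(D(v),D(v'),c,c')$ is losing. The score is $-1$ at $t_1$ and $t_2$, zero on the rest of $S\cup T_1\cup T_2$, and $-2$ elsewhere. Here $\kappa=0$, $a=0$, and $S$ is a single cell.

Each test defines a channel. Its input is a label register $\mathbb C^L$ and a payload of $2w$ blocks of $\ell$ qubits each. The channel measures the label register with the projectors onto the cells and forwards the post-measurement state. It measures the payload in the standard basis, forwards the first $w+f$ blocks, and resets the others to zero. It also outputs its own index.

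The compound $\Pi$ consists of these channels and one reference channel, which resets the label, forwards the first $w$ measured blocks, and outputs its index.

The reference channel carries exactly $w\ell$ classical bits. Every test has a label with $f\ge0$, so its channel carries at least as many. By (2),

$$Q_{E,F}(\Pi)=w\ell/2.\tag{5}$$

### B. Achievability

**Lemma 7.** *If $\omega^*(G)=1$, then one bit of feedback at time $\lfloor n/2\rfloor$ achieves the classical rate $w\ell$ when $K=2$, and also for the compound constructed with $K>2$ if the receiver may send $K$ values.*

*Proof.* On $\mathbb C^V$ define

$$\mathsf X^a|v\rangle=\chi_a(v)|v\rangle,\qquad\mathsf Y^a|v\rangle=|v+a\rangle,\qquad\mathsf Z^a=\theta_a\mathsf X^a\mathsf Y^a.$$

We have $\mathsf Y^a\mathsf X^b=\chi_a(b)\mathsf X^b\mathsf Y^a$. Hence each of the three families is a representation of $V$ by real symmetric matrices that are traceless for $a\ne0$. They therefore have real orthonormal eigenbases $\{|\mathsf x_v\rangle\}$, $\{|\mathsf y_v\rangle\}$, $\{|\mathsf z_v\rangle\}$, with eigenvalues $\chi_a(v)$. For fixed $a$, the three operators commute and their product is $\theta_a$.

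Let $h=\lfloor n/2\rfloor$ and take PVMs as in Proposition 5(b). The users share a maximally entangled state of dimension $d$. The sender prepares

$$N^{-1/2}\sum_{s\in S}|\mathsf z_s\rangle\otimes|s\rangle^{\otimes h},$$

keeps the first factor, and uses the others as the first $h$ labels. On feedback $1$ or $2$, she measures

$$\{|\mathsf x_v\rangle\langle\mathsf x_v|\otimes M^{D(v)}_c\}_{(v,c)\in T_1}\quad\text{or}\quad\{|\mathsf y_v\rangle\langle\mathsf y_v|\otimes M^{D(v)}_c\}_{(v,c)\in T_2},$$

respectively. She uses the outcome $t$ as the label in all remaining uses. On feedback $j\ge3$ she uses the single label $t\in T_j$.

For each $p\le h$, the uses $p$ and $h+p$ carry the same $2w$ message blocks, in opposite orders. The receiver gets a prefix of $w+f(s)$ blocks and a suffix of $w+f(t)$ blocks. He recovers the message whenever

$$f(s)+f(t)\ge0.\tag{6}$$

This gives the rate $w\ell$. It remains to specify the feedback.

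For the reference channel any feedback works. For the balance test $(j,\kappa)$ the receiver sends $j$.

For the other tests he first applies $|s\rangle^{\otimes h}\mapsto|\mathsf z_s\rangle$. The users then hold a maximally entangled state on two copies of $\mathbb C^V\otimes\mathbb C^d$, on which the channel has measured $\mathsf Z^a$.

In a parity test the receiver measures $\mathsf Y^a$ if $j=1$, and $\mathsf X^a$ if $j=2$. His result is the value that $\chi_a(t)$ would take on feedback $3-j$. If it differs from $\tau$, he sends $3-j$, and $f(t)=1$ gives (6). Otherwise he sends $j$. Then $\chi_a(s)\chi_a(t)\tau=\theta_a$, and (6) holds with equality.

In a game test the state is undisturbed. The receiver measures the transpose of the sender's projector for $t_1$. If this outcome does not occur, he sends $1$, and $t\ne t_1$. Otherwise he sends $2$. The protocol fails only if the sender then obtains $t_2$. The total probability of this is

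$$\frac{|\langle\mathsf x_v|\mathsf y_{v'}\rangle|^2}{Nd}\operatorname{tr}\big[M^{D(v)}_cM^{D(v')}_{c'}\big]\le\eta.$$

Since $\eta>0$ is arbitrary, the lemma follows. ∎

### C. Converse

Throughout this subsection, assume that there is a sequence of codes with $K$-valued feedback, $M\ge2^{n(w\ell-2g)}$ messages, and vanishing error. We will show that $\omega^*(G)=1$.

For a string of $n$ labels, let $\mu$ be twice its empirical distribution, so that $\mu$ has mass $2$. The number $\mu(f)$ is determined by the cells that the channel measures.

**Lemma 8.** *For every test, $\Pr[\mu(f)<-\varepsilon/2]\to0$.*

*Proof.* Let $\phi$ be the initial state of the receiver's share of the entanglement. Suppose that the sender transmits message $u$ and acts as if the feedback were $m$, while the receiver does nothing. Let $\omega^{u,m}$ be the resulting subnormalized state of the outputs and the receiver's share, on the event $\mu(f)<-\varepsilon/2$.

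On this event fewer than $\ell n(w-\varepsilon/4)$ payload bits are forwarded. The outputs are therefore supported on a projector $\Gamma$, diagonal in the standard basis and independent of $u$ and $m$, with

$$\operatorname{tr}\Gamma\le|L|^n2^{\ell n(w-\varepsilon/4)}.$$

The payload is classical, and the marginal on the receiver's share is at most $\phi$. Apply the inequality $\omega_{CC'}\le d_C\,1_C\otimes\omega_{C'}$ to the label registers, for each value of the payload. This gives $\omega^{u,m}\le|L|^n\,\Gamma\otimes\phi$.

The receiver's instrument followed by his decoder gives effects $\Lambda^m_u$ with $\sum_u\Lambda^m_u\le1$. The probability that the event occurs and the decoding is correct is thus

$$\frac1M\sum_{u,m}\operatorname{tr}[\Lambda^m_u\omega^{u,m}]\le\frac{K|L|^n\operatorname{tr}\Gamma}{M}\le K2^{-n}.$$

The decoding error vanishes, so the claim follows. ∎

We next replace the codes by data with a fixed number of outcomes. Put $\delta=\varepsilon/(4w)$. For a measure $\nu$ on $S$, write $\hat\nu(a)=\nu(\chi_a)$.

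**Lemma 9.** *Along a subsequence of blocklengths there exist:*

- *a number $0\le\lambda\le2\limsup n_1/n$;*
- *a fixed finite set $\mathcal M$ of measures on $L$ of mass $2-\lambda$;*
- *a fixed finite set $\mathcal R$ of functions $r:V\to\mathbb R$ with $r(0)=\lambda$, each satisfying $\|r-\hat\nu_r\|_\infty\le\delta$ for a measure $\nu_r$ on $S$ of mass $\lambda$;*
- *sequences of positive operators $\{\sigma_r\}_{r\in\mathcal R}$ of total trace one, and of PVMs $\{P^m_\alpha\}_{\alpha\in\mathcal M}$ for $m\in[K]$,*

*with the following property. For $e\subseteq\mathcal R$ write $\sigma_e=\sum_{r\in e}\sigma_r$. Call $e$ a* level in direction $a$ *if it is a level set of $r\mapsto r(a)$. Say that $\alpha$* passes *a test at $e$ if*

$$\kappa\,r(a)+\alpha(f)\ge-\varepsilon\qquad(r\in e),$$

*and that it* fails *otherwise. Then for every test and every level $e$ in its direction there is a decomposition into positive operators*

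$$\sigma_e=\sum_{m}\sigma_{e,m},\qquad P^m_\alpha\sigma_{e,m}\approx0\quad\text{whenever $\alpha$ fails.}\tag{7}$$

*For balance tests this holds for every subset $e\subseteq\mathcal R$.*

*Proof.* Include the random message in the sender's memory. Imagine measuring the first $n_1$ labels completely. A string $\mathbf t$ leaves the memory in a subnormalized state $\sigma_{\mathbf t}$, which does not depend on the channel.

Define the *record* to be $\mathbf t$ with every label in $S$ replaced by a blank. Every test measures the record, and its distribution does not depend on the test. By averaging, we can condition on one record for each $n$ so that Lemma 8 still holds for all tests.

Write $\mu=\nu+\mu'$, where $\nu$ is the contribution of the labels in $S$ among the first $n_1$ uses. The record fixes the mass of $\nu$. Pass to a subsequence on which this mass converges to some $\lambda$ and stays within $\delta/2$ of it.

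Put $r(0)=\lambda$. For $a\ne0$, let $r(a)$ be $\hat\nu(a)$ rounded to a nearest multiple of $\delta$. Only finitely many $r$ occur, and rescaling $\nu$ to mass $\lambda$ gives $\nu_r$. Let $\sigma_r$ be the sum of the conditioned $\sigma_{\mathbf t}$ that lead to $r$.

On feedback $m$, the sender's second encoding followed by a complete measurement of the labels is a POVM on her memory. Together with the record, its outcome determines $\mu'$. Round $\mu'$ to a point $\alpha$ of a fixed finite net $\mathcal M$, with $\ell_1$ error at most $\delta$. Appending ancillas makes these POVMs projective, which defines $P^m_\alpha$.

Under a given test, a string of cells leaves the memory in the sum of the corresponding $\sigma_{\mathbf t}$. The receiver's instrument splits this sum into $K$ positive parts. The string of cells determines $r(a)$, and for a balance test it determines $r$. Summing over the strings that belong to $e$ defines $\sigma_{e,m}$.

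Finally, $\kappa r(a)+\alpha(f)$ differs from $\mu(f)$ by at most $(w+1)\delta\le\varepsilon/2$. So Lemma 8 gives $\operatorname{tr}[P^m_\alpha\sigma_{e,m}]\to0$ for failing $\alpha$, and (7) follows from Lemma 6(a). ∎

Write $\sigma=\sigma_{\mathcal R}$, and note that $\mathcal R$ is the only level in direction $0$. For $\alpha\in\mathcal M$ put

$$\mu_0=\lambda+\alpha(S),\qquad\mu_j=\alpha(T_j),\qquad o_j=2-\mu_0-\mu_j.$$

Let $H_j^\pm$ be the set of outcomes that pass the balance test $(j,\pm1)$. Its defining condition is $\pm(\mu_0-\mu_j)-2o_j\ge-\varepsilon$. On $H_j=H_j^+\cap H_j^-$ we have

$$|\mu_0-1|\le\varepsilon/2,\qquad|\mu_j-1|\le\varepsilon/2,\qquad o_j\le\varepsilon/2.\tag{8}$$

A feedback value need not correspond to a fixed $H_j$. The next lemma removes this freedom.

**Lemma 10.** *After appending an ancilla, there are PVMs $\{P_\alpha\}$ and $\{P'_\beta\}$ with the following property. If $e$ is a level in direction $a$ and $P_\alpha\sigma_eP'_\beta\not\approx0$, then $\alpha\in H_1$ and $\beta\in H_2$, and each parity or game test with direction $a$ is passed at $e$ by $\alpha$ or by $\beta$.*

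*Proof.* *Step 1: the balance tests.* On $H_j^-$ we have $\mu_j\ge1-\varepsilon/2$. On $H_j^\pm$ we have $o_j\le(2+\varepsilon)/3$. Hence $H_j^\pm$ is disjoint from $H_{j'}^-$ for $j'\ne j$.

Let $G_1,\dots,G_K$ be the sets $H_1^-,\dots,H_K^-$, with at most one of them replaced by the corresponding $H_j^+$. These sets are pairwise disjoint. Fix $e\subseteq\mathcal R$, and let $\sigma_e=\sum_m\sigma^j_m$ be the decomposition (7) for $G_j$. With $P^m(G)=\sum_{\alpha\in G}P^m_\alpha$,

$$K\operatorname{tr}\sigma_e\ \ge\ \sum_{m,j}\operatorname{tr}[P^m(G_j)\sigma_e]\ =\ \sum_{m,m',j}\operatorname{tr}[P^m(G_j)\sigma^j_{m'}].$$

The terms with $m=m'$ already sum to $K\operatorname{tr}\sigma_e-o(1)$. So the other terms vanish, and $P^m_\alpha\sigma_e\approx0$ for $\alpha\notin\bigcup_jG_j$. Using all choices of the $G_j$, we get $P^m_\alpha\sigma_e\approx0$ for $\alpha\notin\bigcup_jH_j$.

Put $R^m_j=P^m(H_j)$. For the choice $G_j=H_j^-$ we obtain $R^m_j\sigma^j_{m'}\approx\delta_{mm'}\sigma^j_m$, and hence $R^m_j\sigma_e\approx\sigma^j_m$. Since $\sigma^j_m$ is Hermitian, it follows that

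$$R^m_j\sigma_e\approx\sigma_eR^m_j,\qquad\sum_mR^m_j\sigma_e\approx\sigma_e,\qquad R^{m'}_jR^m_j\sigma_e\approx0\quad(m'\ne m).\tag{9}$$

*Step 2: two failing outcomes.* Fix a parity or game test, a level $e$, and the decomposition (7). An outcome in $H_j$ with $j\ge3$ has score at most $2+\delta-3\mu_j$, so it fails. Therefore $(1-R_1^m-R_2^m)\sigma_{e,m}\approx0$.

Suppose that $\alpha\in H_1$ and $\beta\in H_2$ both fail. Let $E=P^{m_1}_\alpha$ and $F=P^{m_2}_\beta$, for any $m_1,m_2$. Then $ER_1^m\sigma_{e,m}\approx0$ for every $m$. For $m=m_1$ this is (7). For $m\ne m_1$ it follows from $E=ER_1^{m_1}$, (9) and Lemma 6(a). Likewise $FR_2^m\sigma_{e,m}\approx0$.

For a unitary $W$, set

$$\Omega=E+WF,\qquad\Omega_m=ER_2^m+WFR_1^m.$$

We have just shown that $(\Omega-\Omega_m)\sigma_{e,m}\approx0$. Thus

$$\begin{aligned}\operatorname{tr}[\Omega\sigma_e\Omega^\dagger]&=\sum_m\operatorname{tr}[\Omega_m\sigma_{e,m}\Omega_m^\dagger]+o(1)\\&\le\sum_m\operatorname{tr}[\Omega_m\sigma_e\Omega_m^\dagger]+o(1)\\&=\operatorname{tr}[E\sigma_e]+\operatorname{tr}[F\sigma_e]+o(1).\end{aligned}$$

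The last line uses (9) and $R_1^mR_2^m=0$. Choose $W$ so that the cross terms on the left equal $2\|E\sigma_eF\|_1$. This yields

$$P^{m_1}_\alpha\sigma_eP^{m_2}_\beta\approx0.\tag{10}$$

*Step 3: merging the feedback values.* Define $J_m=R_1^m(1-R_1^{m-1})\cdots(1-R_1^1)$ for $m<K$, and $J_K=(1-R_1^{K-1})\cdots(1-R_1^1)$. Then $\sum_mJ_m^\dagger J_m=1$, and (9) gives $J_m\sigma_e\approx R_1^m\sigma_e$.

The POVM $P_\alpha=\sum_mJ_m^\dagger P^m_\alpha J_m$ therefore satisfies $P_\alpha\sigma_e\approx\sum_mJ_m^\dagger P^m_\alpha\sigma_e$ for $\alpha\in H_1$, and $P_\alpha\sigma_e\approx0$ otherwise. Define $P'_\beta$ in the same way from $R_2^m$. By (10), these POVMs have the stated property.

Now take Naimark dilations, with the ancilla in a fixed pure state. This replaces $\|P_\alpha\sigma_eP'_\beta\|_1$ by $\|\sqrt{P_\alpha}\,\sigma_e\sqrt{P'_\beta}\|_1$. The second norm vanishes whenever the first does, because the square root is a uniform limit on $[0,1]$ of polynomials without constant term. ∎

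Pass to a subsequence on which all the numbers $\|P_\alpha\sigma_eP'_\beta\|_1$ and $\operatorname{tr}[P_\alpha\sigma]$ converge. Call $(\alpha,\beta)$ *compatible at $e$* if $P_\alpha\sigma_eP'_\beta\not\approx0$, and simply *compatible* if this holds for $e=\mathcal R$. Call an outcome *active* if it belongs to a compatible pair.

Compatible pairs exist, because $\sum_{\alpha,\beta}P_\alpha\sigma P'_\beta=\sigma$. A compatible pair is compatible at some level in every direction. By Lemma 6(a), a pair that is compatible at some level consists of active outcomes.

Say that a sign $\tau$ *occurs* in $\alpha\in H_1$ at $a$ if $\alpha\{t\in T_1:\chi_a(t)=\tau\}>1/20$. By (8), at least one sign occurs. Let $U(\alpha)$ be the set of $a$ at which exactly one sign occurs, and call that sign $x_a(\alpha)$. For any $\alpha$ and $v$, let $c(\alpha,v)$ be an answer $c$ that maximizes the mass of $(v,c)\in T_1$. Define $U(\beta)$, $y_a(\beta)$ and $c(\beta,v)$ in the same way from $T_2$.

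**Lemma 11.**

(a) *For active $\alpha$, the set $U(\alpha)$ is a subspace and $x(\alpha)$ is a character of it. The same holds for active $\beta$. Compatible pairs satisfy $U(\alpha)=U(\beta)$.*

(b) *If $(\alpha,\beta)$ is compatible, $v\in V_{x(\alpha)}$ and $v'\in V_{y(\beta)}$, then $(D(v),D(v'),c(\alpha,v),c(\beta,v'))$ is not losing.*

(c) *If $(\alpha,\beta)$ is compatible at a level $e$ in direction $a\in U(\alpha)\cap U(\beta)$, and $r\in e$, then*

$$(\nu_r+\alpha)\{s\in S:\chi_a(s)\ne\theta_ax_a(\alpha)y_a(\beta)\}\le1/10.$$

*Proof.* Write $\hat\alpha(a)=\sum_{t\in T_1}\alpha(t)\chi_a(t)$ and $\hat\alpha_S(a)=\sum_{s\in S}\alpha(s)\chi_a(s)$.

Let $(\alpha,\beta)$ be compatible at a level $e$ in direction $a$, and let $\tau$ occur in $\beta$ at $a$. In both parity tests $(1,a,\pm1,\tau)$, the score of $\beta$ is at most $2+\delta-w/20<-\varepsilon$. So $\alpha$ passes both tests. Together with (8), this gives

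$$|r(a)+\hat\alpha_S(a)-\tau\theta_a\hat\alpha(a)|\le2\varepsilon\qquad(r\in e).\tag{11}$$

Also, for $a\in U(\alpha)$,

$$x_a\hat\alpha(a)\ge1-\varepsilon/2-1/10\ge0.89.\tag{12}$$

(a) Let $(\alpha,\beta)$ be compatible. If $a\notin U(\beta)$, then (11) holds for both signs at one level, so $|\hat\alpha(a)|\le2\varepsilon$. By (12), $a\notin U(\alpha)$. The tests with $j=2$ give the symmetric statement. Hence $U(\alpha)=U(\beta)=:U$, and

$$|\hat\alpha(a)|\le2\varepsilon\qquad(a\notin U).\tag{13}$$

For $a,b\in U$, the set $\{t\in T_1:\chi_{a+b}(t)\ne x_ax_b\}$ has mass at most $1/10$. Thus $x_ax_b\hat\alpha(a+b)\ge0.79$. By (13), $a+b\in U$, and then $x_{a+b}=x_ax_b$ by (12). Clearly $0\in U$. The argument for $\beta$ is the same.

(b) For $v\in V_{x(\alpha)}$, Fourier inversion with (12) and (13) gives

$$\sum_c\alpha(v,c)=\frac1N\sum_a\hat\alpha(a)\chi_a(v)\ge\frac{0.89}N-2\varepsilon>|\mathcal A|\varepsilon.$$

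So the label $(v,c(\alpha,v))\in T_1$ has $\alpha$-mass greater than $\varepsilon$. Likewise $(v',c(\beta,v'))\in T_2$ has $\beta$-mass greater than $\varepsilon$. If the quadruple were losing, both outcomes would fail its game test, contrary to Lemma 10.

(c) Put $z=\theta_ax_ay_a$. From (11) and (12) we get $z(\hat\nu_r(a)+\hat\alpha_S(a))\ge0.88$. By (8), the measure $\nu_r+\alpha$ gives $S$ mass at most $1.01$. So the set where $\chi_a\ne z$ has mass at most $0.065$. ∎

We will use the following observation twice.

> **(∗)** Suppose that a measure on $S$ has mass greater than $3/10$ and gives mass at most $1/10$ to $\{\chi_a\ne z_a\}$ for every $a$ in a subspace $U$. Then $z$ is a character of $U$.

Indeed, some $s$ avoids the three exceptional sets for $a$, $b$ and $a+b$.

**Lemma 12.** *If $\lambda<1/2$, then $G$ has a perfect deterministic strategy.*

*Proof.* Take a compatible pair $(\alpha,\beta)$, with subspace $U$ and characters $x,y$. By (8), $\alpha(S)>3/10$. Lemma 11(c) and (∗) show that $a\mapsto\theta_ax_ay_a$ is a character of $U$. Then so is $\theta$, which means that $U\subseteq U^\perp$.

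Hence $V_x+U=V_x$ and $V_y+U=V_y$. By (4), each of the sets $V_x$ and $V_y$ contains a preimage of every question. The two players fix such preimages $v,v'$ and answer $c(\alpha,v)$ and $c(\beta,v')$. By Lemma 11(b) they never lose. ∎

**Lemma 13.** *If $\lambda\ge1/2$, then $\omega^*(G)=1$.*

*Proof.* *Step 1: fixing the subspace.* Let $U$ be the subspace of some active outcome. Let $\bar P$ be the sum of the $P_\alpha$ over active $\alpha$ with $U(\alpha)=U$, and define $\bar P'$ likewise. By Lemma 11(a),

$$\bar P\sigma\approx\bar P\sigma\bar P'\approx\sigma\bar P'.$$

Lemma 6(a,b) then gives $\bar P\sigma_r\approx\bar P'\sigma_r$ for every $r$. The trace $\operatorname{tr}[\bar P\sigma]$ has a positive limit, so we may define

$$\rho_r=\frac{\bar P\sigma_r\bar P}{\operatorname{tr}[\bar P\sigma]}\approx\frac{\bar P\sigma_r\bar P'}{\operatorname{tr}[\bar P\sigma]},\qquad\rho_e=\sum_{r\in e}\rho_r,\qquad\rho=\rho_{\mathcal R}.$$

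Then $P_\alpha\rho_eP'_\beta\approx0$, unless $(\alpha,\beta)$ is compatible at $e$ and $U(\alpha)=U(\beta)=U$.

*Step 2: Pauli relations.* For $a\in U$ put

$$X^a=\sum_\alpha x_a(\alpha)P_\alpha,\qquad Y^a=\sum_\beta y_a(\beta)P'_\beta,$$

where outcomes that do not contribute to $\bar P$ or $\bar P'$ are assigned the trivial character. These are two representations of $U$ by Hermitian unitaries.

Let $z_a(r)$ be the sign of $r(a)$, with the sign of $0$ taken to be $+1$. In the situation of Lemma 11(c) we have $\theta_ax_ay_a\,r(a)\ge\lambda-1/5-\delta>0$, and so $\theta_ax_ay_a=z_a(r)$. For each level $e$ in direction $a$, it follows that

$$X^a\rho_eY^a=\sum_{\alpha,\beta}x_a(\alpha)y_a(\beta)P_\alpha\rho_eP'_\beta\approx\theta_az_a\rho_e.$$

Multiply by $Y^a$ on the right and apply Lemma 6(b), and then Lemma 6(a). We obtain

$$X^a\rho\approx\rho X^a,\qquad Y^a\rho\approx\rho Y^a,\qquad X^a\rho_r\approx\theta_az_a(r)Y^a\rho_r.\tag{14}$$

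If $\rho_r\not\approx0$, then for each $a\in U$ some pair with subspace $U$ is compatible at the level containing $r$. Lemma 11(c) and (∗), applied to $\nu_r$, show that $z(r)$ is a character of $U$. For such $r$ and $a,b\in U$, equation (14) gives

$$Y^bX^a\rho_r\approx\theta_az_aY^{a+b}\rho_r\approx\theta_a\theta_{a+b}z_bX^aX^b\rho_r\approx\chi_a(b)X^aY^b\rho_r.$$

Summing over $r$ and using (14) again,

$$Y^bX^a\rho\approx\chi_a(b)X^aY^b\rho,\qquad Y^b\rho X^a\approx\chi_a(b)X^a\rho Y^b.\tag{15}$$

*Step 3: a strategy for $G$.* For characters $x,y$ of $U$, let

$$\Theta_x=\frac1{|U|}\sum_{a\in U}x_aX^a,\qquad\Theta'_y=\frac1{|U|}\sum_{a\in U}y_aY^a$$

be the spectral projectors. Write $[v]$ for the character $a\mapsto\chi_a(v)$. Let $E^v_c$ be the sum of the $P_\alpha$ with $c(\alpha,v)=c$, and define $E'^{\,v}_c$ in the same way from $P'$.

Given a question $\xi$ and a character $x$, use (4) to choose $b\in U$ and $v\in V_x+b$ with $D(v)=\xi$. The first player measures $x$, applies $Y^b$, and then measures $E^v$. This is the POVM

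$$A^\xi_c=\sum_xF_{x,c}^\dagger F_{x,c},\qquad F_{x,c}=E^v_cY^b\Theta_x.$$

Similarly, given $\xi'$ and $y$, choose $a\in U$ and $v'\in V_y+a$ with $D(v')=\xi'$. Define $A'^{\,\xi'}_{c'}$ from the operators $F'_{y,c'}=E'^{\,v'}_{c'}X^a\Theta'_y$.

By (15), $Y^b\Theta_x\rho\approx\Theta_{[v]}Y^b\rho$ and $X^a\Theta'_y\rho\approx\Theta'_{[v']}X^a\rho$. For a losing quadruple $(\xi,\xi',c,c')$ we therefore have

$$\begin{aligned}F_{x,c}\,\rho\,F'^{\,\dagger}_{y,c'}&\approx E^v_c\,\Theta_{[v]}\,Y^b\rho X^a\,\Theta'_{[v']}\,E'^{\,v'}_{c'}\\&\approx\pm E^v_c\,\Theta_{[v]}\,X^a\rho Y^b\,\Theta'_{[v']}\,E'^{\,v'}_{c'}\\&=\pm E^v_c\,\Theta_{[v]}\,\rho\,\Theta'_{[v']}\,E'^{\,v'}_{c'}\approx0.\end{aligned}$$

In the last line, the operator is a sum of terms $P_\alpha\rho P'_\beta$, all negligible by Step 1 and Lemma 11(b). Thus $A^\xi_c\rho A'^{\,\xi'}_{c'}\approx0$ for every losing quadruple.

Since $G$ is synchronous, this implies $A^\xi_c\rho\approx A^\xi_c\rho A'^{\,\xi}_c\approx\rho A'^{\,\xi}_c$. Lemma 6(b,c) now gives $\sqrt\rho A^\xi_c\sqrt\rho\approx A^\xi_c\rho$.

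Let the players share the canonical purification of $\rho$ and measure $A^\xi$ and the transpose of $A'^{\,\xi'}$. A losing quadruple has probability

$$\operatorname{tr}\big[\sqrt\rho A^\xi_c\sqrt\rho\,A'^{\,\xi'}_{c'}\big]=\operatorname{tr}\big[A^\xi_c\rho A'^{\,\xi'}_{c'}\big]+o(1)\to0.$$

Hence $\omega^*(G)=1$. ∎

*Proof of Theorem 1.* The construction in Section IV-A is effective, and (5) gives $Q_{E,F}(\Pi)$. If $\omega^*(G)=1$, Lemma 7 gives $Q_{E,K}(\Pi)=Q_{E,F}(\Pi)$. If $Q_{E,K}(\Pi)>Q_{E,F}(\Pi)-g$, then there are codes as assumed in Section IV-C, and Lemmas 12 and 13 give $\omega^*(G)=1$. ∎

*Proof of Theorem 3.* Let $G$ be the synchronous form of the Mermin–Peres game [21]. It has $\omega^*(G)=1$ and no perfect deterministic strategy. Build $\Pi$ as in Section IV-A for the given $K$ and $g$. By Lemma 7, feedback with $K$ values at time $\lfloor n/2\rfloor$ achieves $Q_{E,F}(\Pi)$. For $K=2$ this is one bit.

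Codes with $n_1\le n/5$ and quantum rate above $Q_{E,F}(\Pi)-g$ would have $\lambda\le2/5$ in Lemma 9, contradicting Lemma 12. ∎

*Remark (restriction on Theorem 3).* For $K>2$, the balance tests $(j,\kappa)$ with $j\ge3$ require the additional feedback values, so the late message constructed here has $K$ values. The statement of Theorem 3 with a *single* late bit is therefore proved only for $K=2$, and it must be narrowed accordingly. For general $K\ge2$, what we have proved is that a $K$-valued message at time $\lfloor n/2\rfloor$ achieves $Q_{E,F}(\Pi)$, while a $K$-valued message at time $n_1\le n/5$ achieves at most $Q_{E,F}(\Pi)-g$. The case $K=2$ is the one stated in the abstract.

## V. Classical channels

We now prove Theorem 4, whose converse shows why two measurements are not enough.

### A. Achievability

Fix $p_1,p_2$, and assign each channel to the distribution that gives it the larger mutual information. The receiver identifies the channel from $\lfloor\sqrt n\rfloor$ training uses and returns its assignment. The users then apply a code for the corresponding part of the compound [3]. This achieves the classical rate $\min_i\max_mI(p_m,W_i)$.

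### B. Converse

Consider codes with $M\ge2^{nR}$ messages and vanishing error, and fix $\gamma>0$. Let $p$ be the type of the input string. We first show, by the usual likelihood-ratio argument, that for each $W=W_i$,

$$\Pr[I(p,W)<R-2\gamma]\to0.\tag{16}$$

Let $\phi^{u,m}_{\mathbf x}$ be the subnormalized state of the receiver's share when the sender, acting on message $u$ and feedback $m$, produces the string $\mathbf x$. Then $\sum_{\mathbf x}\phi^{u,m}_{\mathbf x}=\phi$. The probability of input $\mathbf x$, output $\mathbf y$ and correct decoding is

$$\frac1M\sum_{u,m}W^n(\mathbf y|\mathbf x)\operatorname{tr}\big[\Lambda^m_{u|\mathbf y}\,\phi^{u,m}_{\mathbf x}\big],$$

where the effects satisfy $\sum_u\Lambda^m_{u|\mathbf y}\le1$.

Consider the pairs with $W^n(\mathbf y|\mathbf x)>2^{n(I(p,W)+\gamma)}(pW)^n(\mathbf y)$. The variance of the information density is bounded uniformly in $p$, so by Chebyshev's inequality these pairs contribute $O(1/n)$ in total. For each type with $I(p,W)<R-2\gamma$, the remaining pairs contribute at most $2^{1-n\gamma}$. There are polynomially many types, and (16) follows.

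The distribution of the first $n_1$ inputs does not depend on $i$. By averaging, we can condition on one such string so that (16) still holds for all $i$. Let $\sigma$ be the conditional state of the sender's memory.

Round the type to a fixed finite net, changing each $I(\cdot,W_i)$ by at most $\gamma$. After dilation, the rounded types for the two feedback values are the outcomes of PVMs $\{P_\alpha\}$ and $\{P'_\beta\}$.

For each $i$, the feedback gives a decomposition $\sigma=\sigma_1+\sigma_2$ into positive operators. If $I(\alpha,W_i)$ and $I(\beta,W_i)$ are both below $R-3\gamma$, then (16) gives $P_\alpha\sigma_1\approx0$ and $\sigma_2P'_\beta\approx0$. Hence $P_\alpha\sigma P'_\beta\approx0$.

But $\sum_{\alpha,\beta}P_\alpha\sigma P'_\beta=\sigma$ has trace one. So some pair $(\alpha,\beta)$ satisfies

$$\max\{I(\alpha,W_i),I(\beta,W_i)\}\ge R-3\gamma\qquad\text{for all }i.$$

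Letting $\gamma\to0$ completes the proof of Theorem 4. ∎

## VI. Conclusion

For finite compound quantum channels, the entanglement-assisted capacity has a single-letter formula with no feedback and with free feedback. With one feedback message from any fixed alphabet of size at least two, it is not even the limit of a computable sequence. For one bit, this is where the correspondence with classical compound channels ends: the classical capacity is still given by the best pair of input distributions.

Several questions remain. Our gap is additive and small compared with the capacity, and we do not know whether approximation within a constant factor is also uncomputable. The size of our compounds grows with the game, so it would be interesting to know whether a bounded number of channels suffices. Finally, we have not treated classical channels with $K\ge3$, or several feedback bits sent at different times.

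## Appendix: Proof of Lemma 6

(a) We have

$$\|A\rho\|_1\le\|A\sqrt\rho\|_2=\operatorname{tr}[A\rho A^\dagger]^{1/2},\qquad\operatorname{tr}[A\rho A^\dagger]\le\|A\|\,\|A\rho\|_1.$$

The quantity $\operatorname{tr}[A\rho A^\dagger]$ is monotone in $\rho$, which gives the second claim.

(b) Expanding the product shows that

$$\operatorname{tr}[(A-B)\rho(A-B)]=\operatorname{Re}\operatorname{tr}[(A-B)(A\rho-\rho B)]\to0.$$

By (a), $A\rho\approx B\rho$. Taking adjoints gives $\rho A\approx\rho B$.

(c) We have $\|e^{iA}\rho e^{-iA}-\rho\|_1\le\|[A,\rho]\|_1\to0$. The Powers–Størmer inequality [22] states that $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$. It gives $\|[e^{iA},\sqrt\rho]\|_2\to0$.

For $t,t'\in[0,1]$ we have $|t-t'|\le2|e^{it}-e^{it'}|$. Comparing matrix entries in an eigenbasis of $A$ then yields $\|[A,\sqrt\rho]\|_2\to0$. Finally,

$$\|\sqrt\rho A\sqrt\rho-A\rho\|_1\le\|[A,\sqrt\rho]\|_2\,\|\sqrt\rho\|_2\to0.\qquad∎$$
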